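\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Sp}{\mathbb{S}_{+}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\lam}{\lambda}
\newcommand{\D}{\Delta}
\newcommand{\Sig}{\Sigma}
\newcommand{\p}{\partial}
\newcommand{\ot}{^{\otimes2}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\ny}{\overline{\mathsf{y}}}

\title[Robustified quasi-BIC under arbitrary jumps]
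{Robustified Gaussian quasi-BIC under jumps of arbitrary activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Eguchi and Masuda introduced two robust Schwarz-type criteria for volatility
regression and proved their consistency under finite-activity jumps, for
tapering parameters $\lam_n\gg n^{-1/2}$. We allow arbitrary semimartingale
jumps and determine, for every activity index $r\in[0,2]$, exactly which
tapering parameters and non-random penalties give consistent selection. For the
penalty $\log n$, the condition is $n\lam_n/\log n\to\infty$ under finite
activity and $\liminf_n\lam_n\log n>0$ under finite variation, and it cannot be
met when $r>1$. We also describe the selection at the boundary. Finally, we
construct a data-driven penalty which equals $\log n$ with probability tending
to one under finite variation, and which restores consistency for stable-like
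jumps of any unknown index below two.
\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\FF,(\FF_t)_{t\le T},P)$
satisfying the usual conditions. We consider the $d$-dimensional volatility
regression model
\begin{equation}\label{eq:model}
Y_t=Y_0+\int_0^t\mu_s\,ds+\int_0^t\sigma(X_{s-})\,dw_s+J_t,
\end{equation}
in which
\begin{itemize}
\item $w$ is a standard Wiener process and $\mu$ is an unknown drift;
\item the covariate $X$ is any $d'$-dimensional semimartingale, and may contain
$Y$;
\item the contamination $J$ is any semimartingale without continuous martingale
part. It may have infinite variation and may depend on $(X,w)$.
\end{itemize}
The data are $(X_{t_j},Y_{t_j})_{j=0}^n$, with $t_j=jh$ and $h=T/n$.

Among candidates $\sigma_m(x,\theta)$, $\theta\in\Theta_m\subset\R^{p_m}$,
$m=1,\dots,M$, one wishes to find the smallest one that reproduces
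$\sigma\sigma^\top$. Eguchi and Masuda \cite{EM26} proposed two criteria for
this purpose, the dpGQBIC and the HGQBIC. Both have the form
\begin{equation}\label{eq:IC}
\IC_n^{(m)}=-2\max_{\theta\in\overline\Theta_m}\HH_{m,n}(\theta;\lam_n)+p_ma_n
\end{equation}
with $a_n=\log n$. Here $\HH_{m,n}$ is a Gaussian quasi-likelihood function
(GQLF) in which large increments are tapered with strength $\lam_n$. The main
theorem there \cite[Theorem 3.4]{EM26} gives model selection consistency when
$X$ and $Y$ have finitely many jumps, the smallest correct model is nested in
its correct competitors, and certain moment and jump-intensity bounds hold.
Whenever jumps can occur, its condition on $\lam_n$ requires at least
$\sqrt n\lam_n\to\infty$.

Our aim is to replace this sufficient condition by a necessary and sufficient
one, for jumps of every activity. Let $\JJ_r$ be the class of contaminations
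whose jumps are $r$-summable (Section \ref{sec:setup}). Consider bounded
$\lam_n$ with $n\lam_n\to\infty$, and penalties with $1\ll a_n\ll n$.
Theorem \ref{thm:main} shows that either criterion is consistent throughout
$\JJ_r$ exactly under the following conditions.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
activity & general penalty & $a_n=\log n$\\ \hline
$r=0$ & $n\lam_n/\log(n/a_n)\to\infty$ & $n\lam_n/\log n\to\infty$\\
$0<r\le1$ & $n^{r-1}\lam_n^{r-2}=O(a_n)$
 & $\liminf_n\lam_n(n^{1-r}\log n)^{1/(2-r)}>0$\\
$1<r<2$ & $n^{r-1}\lam_n^{r-2}=O(a_n)$ & never\\
$r=2$ & never & never
\end{tabular}
\end{center}
Sufficiency needs no nesting, no moments and no bound on the jump intensity.
Necessity holds for \emph{every} family of candidates in which the smallest
correct model is nested in another one. We also find the limiting selection
probability in the critical range $\lam_n\asymp n^{-1}\log n$, and the exact
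constant of the transition for stable jumps. Since the penalty $\log n$ fails
beyond $r=1$, we then modify it using the total size of the large increments.
The modified criteria agree with those of \cite{EM26} under finite variation,
with probability tending to one. They remain consistent for stable-like jumps
whose index is unknown, random and time-varying.

Let us place these results in the literature. The criterion of Schwarz
\cite{Sch78} was extended to quasi-likelihoods, including those of continuous
semimartingales, in \cite{EM18}. General penalties are studied in \cite{SW96}.
The two tapered GQLFs were introduced in \cite{EM25}, for finite-activity jumps
and spike noise. They come from the divergences of \cite{BHHJ98} and
\cite{FE08}, the first of which also underlies the criterion of \cite{KH20}.
Apart from \cite{EM26}, the closest selection result we know is that of Kusano
and Uchida \cite{KU26}, who treat a thresholded quasi-BIC for structural
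equation models, again under finite activity. Infinite activity is much better
understood in estimation. Realized variance truncated at level $\delta$ has a
jump bias $o_p(\delta^{2-r})$ \cite{Jac08}, the exact order for stable jumps is
given in \cite{Man11}, and the minimax rate is in \cite{JR14}. Our bound on the
quasi-score is the counterpart of the first fact, with
$\delta=(h/\lam_n)^{1/2}$, and it uses the standard splitting of jumps by size
\cite{JP12}. Tempering a posterior to gain robustness is also a known idea; see
\cite{MD19}, and \cite{WFK19} for a tempered posterior for volatility under
infinite activity.

Section \ref{sec:pre} fixes the assumptions and recalls the two GQLFs. The
results are stated in Section \ref{sec:bic}, illustrated in Section
\ref{sec:ex}, and proved in Section \ref{sec:prf}. Appendix \ref{sec:app}
supplies the estimates on which the proofs rest. No result of
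\cite{EM25,EM26} is used.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and assumptions}\label{sec:setup}
We write $H\ot=HH^\top$ and $H[H']=\tr(HH'^\top)$ for matrices, and $\Sp$ for
the set of positive definite $d\times d$ matrices. For a process $\xi$, let
$\D_j\xi=\xi_{t_j}-\xi_{t_{j-1}}$ and $\D\xi_s=\xi_s-\xi_{s-}$, and let
$\TV(\xi)$ be its total variation on $[0,T]$. Put
$E^{j-1}=E[\,\cdot\,|\FF_{t_{j-1}}]$. For random $\epsilon_n$, the symbols
$O_p(\epsilon_n)$ and $o_p(\epsilon_n)$ mean $\epsilon_nO_p(1)$ and
$\epsilon_no_p(1)$. The three assumptions below are in force throughout.

\begin{ass}\label{ass:proc}
The process $X$ is a semimartingale, and $\mu$ is progressively measurable with
$\int_0^T|\mu_t|^2dt<\infty$ a.s. The function $\sigma$ is Borel, and
$S=\sigma\ot$ is a locally Lipschitz map into $\Sp$. The process $J$ is a
semimartingale with $J_0=0$ whose continuous local martingale part vanishes.
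\end{ass}

For $r\in[0,2]$, we write $J\in\JJ_r$ if $\sum_{s\le T}|\D J_s|^r<\infty$ a.s.\
(with $0^0=0$) and, in case $r\le1$, also $J_t=\sum_{s\le t}\D J_s$. Thus
$\JJ_0$ and $\JJ_1$ consist of the adapted pure-jump processes of finite
activity and of finite variation, respectively, and every $J$ belongs to
$\JJ_2$.

Let $S_t=S(X_t)$ and $S_m=\sigma_m\ot$. Denote by $\MM$ the set of $m$ such that
$S_m(\cdot,\theta_{m,0})=S$ for some $\theta_{m,0}\in\Theta_m$, and by
$\mathcal Z_m$ the random set of $\theta\in\overline\Theta_m$ such that
$S_m(X_t,\theta)=S_t$ for almost every $t$.

\begin{ass}\label{ass:cand}
Each $\Theta_m$ is a bounded convex domain, and
$S_m:\R^{d'}\times\overline\Theta_m\to\Sp$ is continuous. The dimension $p_m$
has a unique minimizer $m^*$ over $\MM$.
\begin{itemize}
\item[(i)] If $m\notin\MM$, then $\mathcal Z_m=\emptyset$ a.s.
\item[(ii)] If $m\in\MM$, then $\p_\theta S_m$ and $\p_\theta^2S_m$ exist and
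extend continuously to $\R^{d'}\times\overline\Theta_m$. Almost surely,
$\mathcal Z_m=\{\theta_{m,0}\}$ and the $p_m$ components of
$t\mapsto\dot S_{m,t}:=\p_\theta S_m(X_t,\theta_{m,0})$ are linearly
independent in $L^2[0,T]$.
\end{itemize}
\end{ass}

Part (i) is equivalent to \cite[Assumption 3.3(i)]{EM26}. The last sentence of
(ii) is the identifiability and non-degeneracy that enter \cite{EM26} through
Theorem A.6 there. For a matrix $H$, we read $H[\dot S_{m,t}]\in\R^{p_m}$
componentwise.

\begin{ass}\label{ass:tune}
The non-random sequences $\lam_n\in(0,\overline\lam]$ and $a_n>0$ satisfy
$n\lam_n\to\infty$, $a_n\to\infty$ and $a_n/n\to0$.
\end{ass}

Constant $\lam_n$ is allowed. The tapering acts on increments larger than about
\[
\delta_n:=(h/\lam_n)^{1/2}.
\]
The condition $n\lam_n\to\infty$ says only that $\delta_n\to0$, so that a jump
of fixed size receives a vanishing weight.

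\subsection{The two robustified quasi-likelihoods}
Fix $\iota\in\{0,1\}$, put $\alpha=(1+\iota\lam)/(1+\lam)$, and define for
$y\in\R^d$ and $\Sig\in\Sp$
\begin{align*}
c_\lam(\Sig)&=(2\pi)^{-d\lam/2}(\det\Sig)^{-\alpha\lam/2},\\
\ell_\lam(y,\Sig)&=c_\lam(\Sig)
\Big\{\lam^{-1}e^{-\lam\Sig^{-1}[y\ot]/2}-\iota(1+\lam)^{-1-d/2}\Big\}.
\end{align*}
With $\ny_j=h^{-1/2}\D_jY$, the function
\[
\HH_{m,n}(\theta)=\HH_{m,n}(\theta;\lam_n)
=\sum_{j=1}^n\ell_{\lam_n}\big(\ny_j,S_m(X_{t_{j-1}},\theta)\big)
\]
is the density-power GQLF of \cite{EM25,EM26} if $\iota=1$, and their
H\"older-based GQLF if $\iota=0$. All our results hold in both cases. Let
$\hat\theta_{m,n}$ be a measurable maximizer over $\overline\Theta_m$.

Two quantities will describe the limits. For $\lam\in[0,\overline\lam]$, let
$\kappa_\lam(\Sig)=\frac12c_\lam(\Sig)(1+\lam)^{-2-d/2}$. The information matrix
$\Gamma_m(\lam)$ of $m\in\MM$ is given by
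\begin{equation}\label{eq:Gamma}
\Gamma_m(\lam)[u\ot]=\frac1T\int_0^T\kappa_\lam(S_t)
\Big\{\tr\big((S_t^{-1}H_t)^2\big)+\frac{\iota\lam^2}2\big(S_t^{-1}[H_t]\big)^2\Big\}dt,
\end{equation}
where $H_t=\sum_ku_k\dot S^{(k)}_{m,t}$. It is a.s.\ continuous and positive
definite on $[0,\overline\lam]$, and $\Gamma_m(0)$ is the Fisher information.
The effect of a jump of size $\delta_nv$ is described by
\begin{equation}\label{eq:Psi}
\Psi_\lam(v,\Sig)=\kappa_\lam(\Sig)
\big\{\mathsf e\,(\Sig^{-1}v)\ot+\iota\lam^2(1+\lam)(1-\mathsf e)\Sig^{-1}\big\},
\end{equation}
where $\mathsf e=\exp\{-\Sig^{-1}[v\ot]/(2+2\lam)\}$.

\section{Gaussian quasi-BIC under general jumps}\label{sec:bic}

\subsection{Free energy and information criteria}
We first note that the Bayesian derivation of the criteria needs no restriction
on the jumps. For $m\in\MM$, let $\varpi$ be a bounded prior density on
$\Theta_m$ which is continuous and positive at $\theta_{m,0}$, and put
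\[
\mathfrak F_{m,n}(\bb)=-\log\int_{\Theta_m}\exp\{\bb\HH_{m,n}(\theta)\}\varpi(\theta)\,d\theta.
\]

\begin{thm}\label{thm:free}
For every $J$ and every non-random sequence $\bb_n>0$ with $n\bb_n\to\infty$,
\begin{align*}
\mathfrak F_{m,n}(\bb_n)&=-\bb_n\HH_{m,n}(\hat\theta_{m,n})+\frac{p_m}2\log\frac{n\bb_n}{2\pi}\\
&\qquad+\frac12\log\det\Gamma_m(\lam_n)-\log\varpi(\theta_{m,0})+o_p(1).
\end{align*}
\end{thm}

The free energies of \cite[Theorem 3.2]{EM26} differ from
$\mathfrak F_{m,n}(1)$ by non-random constants, and they lead to \eqref{eq:IC}
with $a_n=\log n$. Taking $\bb_n<1$ and multiplying by $2/\bb_n$ leads to
\eqref{eq:IC} with $a_n=\bb_n^{-1}\log(n\bb_n)$. We therefore study a general
penalty, and write $\hat m_n$ for a minimizer of $m\mapsto\IC_n^{(m)}$.

\subsection{Asymptotic probability of correct selection}
As in \cite{EM26}, $\Theta_{m^*}$ is called \emph{nested} in $\Theta_m$ if
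$p_{m^*}<p_m$ and there is an affine map $\theta\mapsto F\theta+c$ from
$\Theta_{m^*}$ into $\Theta_m$, with $F^\top F=I_{p_{m^*}}$, such that
$S_{m^*}(\cdot,\theta)=S_m(\cdot,F\theta+c)$. In this case $m\in\MM$, and we set
\[
R_m(\lam)=\Gamma_m(\lam)^{-1}-F\big(F^\top\Gamma_m(\lam)F\big)^{-1}F^\top.
\]
This matrix is nonnegative definite of rank $p_m-p_{m^*}$. Consider the
conditions
\begin{align*}
(\mathrm C_0):&\quad n\lam_n/\log(n/a_n)\to\infty,\\
(\mathrm C_r):&\quad n^{r-1}\lam_n^{r-2}=O(a_n)\qquad(0<r\le2).
\end{align*}
The following is our main result.

\begin{thm}\label{thm:main}
Let $r\in[0,2]$.
\begin{itemize}
\item[(i)] For every $J$, we have
$P[\min_{m\notin\MM}\IC_n^{(m)}>\IC_n^{(m^*)}]\to1$.
\item[(ii)] If $(\mathrm C_r)$ holds, then $P[\hat m_n=m^*]\to1$ for every
$J\in\JJ_r$.
\item[(iii)] Suppose that $(\mathrm C_r)$ fails and that $\Theta_{m^*}$ is
nested in some $\Theta_m$. Keep $X$, $\mu$, $w$, $\sigma$ and the candidates
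fixed. Then, on an extension of the probability space, there is $J\in\JJ_r$ for
which
\[
\liminf_{n\to\infty}P[\hat m_n=m^*]<1.
\]
One can take for $J$ an independent L\'evy process stopped at a non-random
time.
\end{itemize}
\end{thm}

Thus jumps can only cause overfitting. The next two theorems describe how it
sets in. For $J\in\JJ_0$, let
\[
\zeta=\min\big\{S_{s-}^{-1}[(\D J_s)\ot]:\ s\le T,\ \D J_s\ne0\big\}
\]
be the squared size of the smallest standardized jump, with $\min\emptyset=\infty$
and $0\cdot\infty=\infty$. If $\Theta_{m^*}$ is nested in $\Theta_m$, let
$\Omega_m$ be the event that this minimum is attained at exactly one time $s$
and that $R_m(0)\big((S_{s-}^{-1}\D J_s)\ot[\dot S_{m,s-}]\big)\ne0$.

\begin{thm}\label{thm:fa}
Let $J\in\JJ_0$ and $n\lam_n/\log(n/a_n)\to\gamma\in[0,\infty]$. Then
$P[\hat m_n\ne m^*,\ \gamma\zeta>T]\to0$. If $\Theta_{m^*}$ is nested in
$\Theta_m$, then also $P[\hat m_n=m^*,\ \gamma\zeta<T,\ \Omega_m]\to0$. In
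particular, if moreover $\Omega_m$ holds a.s.\ on $\{\zeta<\infty\}$ and
$P[\gamma\zeta=T]=0$, then
\[
P[\hat m_n=m^*]\to P[\gamma\zeta>T].
\]
\end{thm}

\begin{thm}\label{thm:stable}
Let $J$ be a strictly $\beta$-stable $(\FF_t)$-L\'evy process, $0<\beta<2$, with
L\'evy measure $\Pi$, and let $\lam_n\to\lam\in[0,\overline\lam]$. For $m\in\MM$
put
\[
\xi_m=\frac1T\int_0^T\!\!\int\Psi_\lam(v,S_t)[\dot S_{m,t}]\,\Pi(dv)\,dt,
\qquad D_m=\Gamma_m(\lam)^{-1}[\xi_m\ot].
\]
Then
\[
\IC_n^{(m)}-\IC_n^{(m^*)}=(p_m-p_{m^*})a_n-(D_m-D_{m^*})n\delta_n^{4-2\beta}
+o_p\big(a_n+n\delta_n^{4-2\beta}\big).
\]
\end{thm}

\begin{rem}\label{rem:res}
For constant $\lam_n$, the penalty $a_n=n/\log n$ is consistent on every $\JJ_r$
with $r<2$. A smaller penalty, however, lets us detect smaller departures from
a submodel. In the situation of Theorem \ref{thm:main}(ii), the proof gives
$\hat\theta_{m,n}-\theta_{m,0}=o_p(\sqrt{a_n/n})$. By \eqref{eq:coerc} below, a
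submodel of $m\in\MM$ at distance $\epsilon_n$ from $\theta_{m,0}$ then loses
against $m$ with probability tending to one as soon as
$\epsilon_n/\sqrt{a_n/n}\to\infty$. For $1<r<2$, the least admissible penalty is
of order $n^{r-1}$, which gives $\sqrt{a_n/n}=n^{-(2-r)/2}$. Up to a logarithmic
factor, this is the minimax rate for estimating a constant volatility under
jumps of activity $r$ \cite{JR14}.
\end{rem}

\subsection{A data-driven penalty}
Since $r$ is unknown, we let the data determine the penalty. For $n\ge16$, put
$l_n=\log\log n$ and $\rho_n=l_n\sqrt{h\log n}$. As in \cite{Man09}, this level
lies just above the Brownian modulus of continuity. Define
\begin{equation}\label{eq:ahat}
\hat V_n=\sum_{j=1}^n|\D_jY|\,1_{\{|\D_jY|>\rho_n\}},\qquad
\hat a_n=\max\big\{1,(\hat V_n/l_n)^2\big\}\log n.
\end{equation}
This penalty depends neither on the candidates nor on $\lam_n$. Let
$\tilde m_n$ minimize \eqref{eq:IC} with $\hat a_n$ in place of $a_n$. Under
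infinite variation, we require that the jumps below each level be controlled by
those above it.

\begin{ass}\label{ass:reg}
The jump measure of $J$ has compensator $\Pi_t(dx)dt$, and the process
$\int_{|x|\le1}|x|^2\Pi_t(dx)$ is locally bounded. Let $\overline\Pi$ be the
restriction of $\int_0^T\Pi_t\,dt$ to $\{|x|\le1\}$, and let
$U(\rho)=\int_{|x|>\rho}|x|\,\overline\Pi(dx)$. Then
\begin{equation}\label{eq:reg}
\sup_{0<\rho\le1}\frac{\int_{|x|\le\rho}|x|^2\,\overline\Pi(dx)}{\rho\,(1+U(\rho))}<\infty
\quad\text{a.s.}
\end{equation}
\end{ass}

No symmetry or parametric form is required. Section \ref{sec:ex2} verifies
\eqref{eq:reg} for stable-like jumps.

\begin{thm}\label{thm:adapt}
\leavevmode
\begin{itemize}
\item[(i)] If $J\in\JJ_1$, then $P[\hat a_n=\log n]\to1$. If $J\in\JJ_r$ with
$1<r\le2$, then $\hat a_n=o_p(n^{r-1}(\log n)^{2-r})$.
\item[(ii)] Suppose that $\lam_n\ge(\log n)^{-b}$ for some $b\in(0,1)$ and all
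large $n$. If $J\in\JJ_1$, or if Assumption \ref{ass:reg} holds, then
$P[\tilde m_n=m^*]\to1$.
\end{itemize}
\end{thm}

By (i), $\hat a_n$ exceeds the least non-random penalty admissible on $\JJ_r$ by
at most a logarithmic factor, without knowledge of $r$. We do not claim that
Assumption \ref{ass:reg} is necessary, or that $l_n$ is a good choice in small
samples.

\section{Examples}\label{sec:ex}

\subsection{Time-inhomogeneous Wiener process with jumps}
We apply the theorems to the design of \cite[Section 4.1]{EM26}, with
$a_n=\log n$. There $T=d=1$,
\[
X_t=(\cos2\pi t,\ \sin2\pi t,\ \cos4\pi t),\qquad
S_t=\exp(-2\cos2\pi t+3\sin2\pi t),
\]
and the candidates are the seven log-linear models built from the components of
$X$. The only correct competitor of $m^*$ is the full model $m$. For it,
$\dot S_{m,t}=S_tX_t$, $\Gamma_m(0)=I_3/4$ and $R_m(0)=\mathrm{diag}(0,0,4)$.

Let $J$ be compound Poisson with intensity $q$ and atomless jump law $Q$. Almost
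surely the standardized jumps have distinct sizes, and $\cos4\pi s\ne0$ at every
jump time $s$. For $\lam_n=\gamma n^{-1}\log n$ with $0<\gamma<\infty$, Theorem
\ref{thm:fa} gives
\[
P[\hat m_n=m^*]\to\exp\Big\{-q\int_0^1Q\big(\{x:\gamma x^2\le S_t\}\big)\,dt\Big\}.
\]

Next let $J$ be symmetric $\beta$-stable, and let $\lam_n\to0$. By scaling,
$\xi_m=c\int_0^1S_t^{-\beta/2}X_t\,dt$ with $c>0$. Its third component is
$-\frac5{13}c\,\mathrm I_2(\sqrt{13}\beta/2)\ne0$, where $\mathrm I_2$ is the
modified Bessel function. Hence $D_m>D_{m^*}$. For $\lam_n=n^{-b}$ with $0<b<1$,
Theorem \ref{thm:stable} gives
\[
P[\hat m_n=m^*]\to
\begin{cases}1&\text{if }b\le(1-\beta)/(2-\beta),\\ 0&\text{otherwise.}\end{cases}
\]
If $\beta>1$, the limit is $0$ for every $\lam_n\to0$ satisfying Assumption
\ref{ass:tune}. In contrast, $\tilde m_n$ is consistent for all $\beta<2$, for
instance with $\lam_n=(\log n)^{-1/2}$, by the next example.

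\subsection{Stable-like jumps}\label{sec:ex2}
Suppose that the first sentence of Assumption \ref{ass:reg} holds. Suppose also
that there are a process $\beta_t$ and random variables $c<\infty$ and
$\overline\beta<2$ such that $0\le\beta_t\le\overline\beta$ and
\[
c^{-1}\rho^{-\beta_t}\le1+\Pi_t(\rho<|x|\le1)\le c\rho^{-\beta_t}
\qquad(t\le T,\ 0<\rho\le1).
\]
Then
\[
\int_{|x|\le\rho}|x|^2\Pi_t(dx)\le\int_0^\rho2cs^{1-\beta_t}ds
\le\frac{2c^2}{2-\overline\beta}\,\rho\Big(1+\int_{\rho<|x|\le1}|x|\,\Pi_t(dx)\Big),
\]
and integration in $t$ gives \eqref{eq:reg}. This covers the scalar
jump-diffusion $X=Y$ with $dJ_t=f(Y_{t-})dL_t$, where $f$ is continuous without
zeros and $L$ is a stable or tempered stable process of any index in $(0,2)$
and any skewness.

\section{Proofs}\label{sec:prf}

We use the lemmas of Appendix \ref{sec:app}, whose proofs do not depend on this
section. Put
\[
\HH_n^0=\sum_{j=1}^n\ell_{\lam_n}(\ny_j,S_{t_{j-1}}),\qquad
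\D_{m,n}=n^{-1/2}\p_\theta\HH_{m,n}(\theta_{m,0})\quad(m\in\MM).
\]
Note that $\HH_{m,n}(\theta_{m,0})=\HH_n^0$ for all $m\in\MM$.

\subsection{Proof of Theorem \ref{thm:free}}
It suffices to prove the claim along a further subsequence of any subsequence.
We may thus assume that $\lam_n\to\lam$, that Lemma \ref{lem:ulln} and
$\hat\theta_{m,n}\to\theta_{m,0}$ hold a.s., and that \eqref{eq:coerc} holds
a.s.\ for large $n$. Substitute $\theta=\hat\theta_{m,n}+(n\bb_n)^{-1/2}u$. The
gradient of $\HH_{m,n}$ vanishes at $\hat\theta_{m,n}$ for large $n$, so
\[
\bb_n\{\HH_{m,n}(\theta)-\HH_{m,n}(\hat\theta_{m,n})\}\to-\tfrac12\Gamma_m(\lam)[u\ot]
\]
for each $u$. By \eqref{eq:coerc}, the left-hand side is at most $-\chi_m|u|^2$.
Dominated convergence gives
\[
(n\bb_n)^{p_m/2}\exp\{-\mathfrak F_{m,n}(\bb_n)-\bb_n\HH_{m,n}(\hat\theta_{m,n})\}
\to\frac{(2\pi)^{p_m/2}\varpi(\theta_{m,0})}{\sqrt{\det\Gamma_m(\lam)}},
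\]
and it remains to take logarithms. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We first reduce model selection to the size of the quasi-scores.

\begin{lem}\label{lem:sel}
Let $a_n>0$ be possibly random, with $a_n\cip\infty$ and $a_n/n\cip0$, and let
$\Omega'$ be an event. The following statements hold, also along subsequences.
\begin{itemize}
\item[(a)] $P[\min_{m\notin\MM}\IC_n^{(m)}>\IC_n^{(m^*)}]\to1$.
\item[(b)] If $|\D_{m,n}|^2/a_n\cip0$ on $\Omega'$ for all $m\in\MM$, then
$P[\Omega',\ \hat m_n\ne m^*]\to0$.
\item[(c)] Let $\Theta_{m^*}$ be nested in $\Theta_m$, and let $\lam_n\to\lam$.
Suppose that $\D_{m,n}/s_n\cip\xi$ and $s_n^2/a_n\cip\infty$ on $\Omega'$, for
some random $s_n>0$. Then
$P[\Omega',\ R_m(\lam)\xi\ne0,\ \hat m_n=m^*]\to0$.
\end{itemize}
\end{lem}

\begin{proof}
We always have $\IC_n^{(m^*)}\le-2\HH_n^0+p_{m^*}a_n$. By Lemma \ref{lem:quad},
\[
\IC_n^{(m)}-\IC_n^{(m^*)}\ge
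\begin{cases}2n(\chi_m+o_p(1)),&m\notin\MM,\\
a_n-O_p(|\D_{m,n}|^2),&m\in\MM\setminus\{m^*\}.\end{cases}
\]
This proves (a) and (b). In (c), identifiability gives
$\theta_{m,0}=F\theta_{m^*,0}+c$. Hence $\D_{m^*,n}=F^\top\D_{m,n}$ and
$\Gamma_{m^*}=F^\top\Gamma_mF$. By \eqref{eq:quad},
\[
s_n^{-2}\big(\IC_n^{(m)}-\IC_n^{(m^*)}\big)\cip-R_m(\lam)[\xi\ot]\quad\text{on }\Omega',
\]
and the limit is negative when $R_m(\lam)\xi\ne0$.
\end{proof}

\subsubsection{Proof of (i) and (ii)}
Part (i) is Lemma \ref{lem:sel}(a). For $r>0$, condition $(\mathrm C_r)$ reads
$n\delta_n^{4-2r}=O(a_n)$. Lemma \ref{lem:score} then gives
\[
|\D_{m,n}|^2=O_p(1)+o_p(n\delta_n^{4-2r})=o_p(a_n),
\]
and Lemma \ref{lem:sel}(b) applies. The case $r=0$ is Theorem \ref{thm:fa} with
$\gamma=\infty$, which is proved independently in Section \ref{sec:prf2}.

\subsubsection{Proof of (iii)}
The next lemma finds a jump direction that the larger model can exploit.

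\begin{lem}\label{lem:span}
Let $\Theta_{m^*}$ be nested in $\Theta_m$, and let $\lam\in[0,\overline\lam]$.
There is a non-random $v\ne0$ such that
$R_m(\lam)\big(\Psi_\lam(v,S_t)[\dot S_{m,t}]\big)\ne0$ on a set of positive
$P\otimes dt$-measure.
\end{lem}

\begin{proof}
Suppose not. By continuity in $v$, for almost every $\omega$ and then almost
every $t$, this vector vanishes for all $v$. Fix such an $\omega$, take $u\ne0$
in the range of $R_m(\lam)$, and put $H_t=\sum_ku_k\dot S_{m,t}^{(k)}$. Then
$\Psi_\lam(v,S_t)[H_t]=0$ for all $v$. Letting $|v|\to\infty$ in \eqref{eq:Psi}
gives $\iota\lam^2S_t^{-1}[H_t]=0$. Therefore $(S_t^{-1}v)\ot[H_t]=0$ for all
$v$. So $H_t=0$ for almost every $t$, contrary to Assumption
\ref{ass:cand}(ii).
\end{proof}

\emph{The case $r>0$.} Pass to a subsequence along which
$n\delta_n^{4-2r}/a_n\to\infty$ and $\lam_n\to\lam$. Take $v$ from Lemma
\ref{lem:span}. There is a rational $t^*\in(0,T]$ such that
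\[
\xi=\frac1T\int_0^{t^*}\Psi_\lam(v,S_t)[\dot S_{m,t}]\,dt
\]
satisfies $P[R_m(\lam)\xi\ne0]>0$, since otherwise the vector in that lemma would
vanish almost everywhere. Choose $\epsilon_n\to0$ so slowly that
\[
q_n:=\epsilon_n\delta_n^{-r}\to\infty,\qquad nq_n^2\delta_n^4/a_n\to\infty.
\]
Note that $q_n\delta_n^2\to0$. Select a further subsequence $(n_k)$, and write
$q_{(k)}=q_{n_k}$ and $\delta_{(k)}=\delta_{n_k}$. If it is sparse enough, then
\begin{equation}\label{eq:sparse}
\sum_kq_{(k)}\delta_{(k)}^r<\infty,\qquad\sum_{l<k}q_{(l)}=o(q_{(k)}),\qquad
\sum_{l>k}q_{(l)}\delta_{(l)}^2=o\big(q_{(k)}\delta_{(k)}^2\big).
\end{equation}

On a product extension of the space, let $L^1,L^2,\dots$ be independent compound
Poisson processes, where $L^k$ has intensity $q_{(k)}$ and equiprobable jumps
$\pm1$. The series $L=\sum_k\delta_{(k)}vL^k$ converges in $L^2$ to a L\'evy
process without Gaussian part, and $E\sum_{s\le T}|\D L_s|^r<\infty$. If
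$r\le1$, the series also converges in total variation. Hence
$J=L_{\cdot\wedge t^*}$ belongs to $\JJ_r$.

We check \eqref{eq:gen} along $n=n_k$. Write $L_h/\delta_n=\eta'+vL_h^k+\eta''$,
where $\eta'$ and $\eta''$ collect the terms with $l<k$ and $l>k$. The three
summands are independent, and $\eta''$ is centered. By \eqref{eq:sparse}, both
$P[\eta'\ne0]$ and $E|\eta''|^2$ are $o(q_nh)$. Moreover,
$q_nh=\lam_nq_n\delta_n^2\to0$. For $f$ as in Lemma \ref{lem:levy}, a
second-order Taylor expansion in $\eta''$ therefore gives
\[
Ef(L_h/\delta_n)=Ef(vL_h^k)+o(q_nh)=q_nh\{f(v)+o(1)\}.
\]
Thus \eqref{eq:gen} holds with $\Pi$ the unit mass at $v$. Put
$s_n=\sqrt nq_n\delta_n^2$, so that $s_n^2/a_n\to\infty$. Lemmas
\ref{lem:score}(i) and \ref{lem:levy} give $\D_{m,n}/s_n\cip\xi$. By Lemma
\ref{lem:sel}(c),
\[
\limsup_kP[\hat m_{n_k}=m^*]\le P[R_m(\lam)\xi=0]<1.
\]

\emph{The case $r=0$.} Pass to a subsequence along which
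$n\lam_n/\log(n/a_n)\to\gamma<\infty$. Take $v$ from Lemma \ref{lem:span} with
$\lam=0$. For small $\epsilon>0$, the set of $(\omega,t)$ on which
\[
R_m(0)\big((S_t^{-1}v)\ot[\dot S_{m,t}]\big)\ne0\quad\text{and}\quad
\gamma\epsilon^2S_t^{-1}[v\ot]<T
\]
has positive measure. Let $J$ be $\epsilon v$ times an independent standard
Poisson process. Given that it jumps exactly once, the jump time is uniform on
$[0,T]$ and independent of $X$. Hence $P[\gamma\zeta<T,\ \Omega_m]>0$. Theorem
\ref{thm:fa}, whose proof also applies along subsequences, gives the claim. \qed

\subsection{Proofs of Theorems \ref{thm:fa} and \ref{thm:stable}}\label{sec:prf2}
For Theorem \ref{thm:fa}, let $\tau_i$ be the finitely many jump times of $J$,
and let $x_i$ be the jump sizes. For $m\in\MM$ put
\[
\zeta_i=S_{\tau_i-}^{-1}[x_i\ot],\qquad
\xi^{i}=(S_{\tau_i-}^{-1}x_i)\ot[\dot S_{m,\tau_i-}].
\]
For large $n$, the $\tau_i$ lie in distinct intervals $(t_{j-1},t_j]$,
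$j=j(i)$, and only these intervals contribute to \eqref{eq:B}. In the notation
of \eqref{eq:zue}, almost surely $X_{t_{j-1}}\to X_{\tau_i-}$ and
$\sqrt h(z_j+u_j)\to x_i$. Hence
$\zeta_{i,n}:=hS_{t_{j-1}}^{-1}[(z_j+u_j)\ot]\to\zeta_i$. Also,
$\max_j|g_j(z_j)|=O_p(\log n)$ by \eqref{eq:g1}. Inserting \eqref{eq:psi} into
Lemma \ref{lem:score}(i), we obtain
\[
\D_{m,n}=\sum_is_{i,n}\{\xi^{i}+o(1)\}+O_p(1),\qquad
s_{i,n}=\frac{\sqrt n}{2T}\,c_{\lam_n}(S_{t_{j(i)-1}})\,e^{-\zeta_{i,n}/(2\delta_n^2)}.
\]
With $\gamma_n=n\lam_n/\log(n/a_n)$, we have almost surely
\[
\log(s_{i,n}^2/a_n)=(1-\gamma_n\zeta_{i,n}/T)\log(n/a_n)+O(1).
\]
On $\{\gamma\zeta>T\}$, every $s_{i,n}^2/a_n$ tends to $0$, and Lemma
\ref{lem:sel}(b) applies. The event $\{\gamma\zeta<T\}\cap\Omega_m$ is empty
unless $\gamma<\infty$, in which case $\lam_n\to0$. On this event, let $i$ be the
index with $\zeta_i=\zeta$. Then $s_{i,n}^2/a_n\to\infty$. Since $\delta_n\to0$,
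we also have $s_{i',n}/s_{i,n}\to0$ for $i'\ne i$. Thus
$\D_{m,n}/s_{i,n}\cip\xi^{i}$ there, and Lemma \ref{lem:sel}(c) applies. This
proves Theorem \ref{thm:fa}.

For Theorem \ref{thm:stable}, take $q_n=\delta_n^{-\beta}$. Then $J_h/\delta_n$
has the law of the stable process at time $q_nh=\lam_n\delta_n^{2-\beta}\to0$.
For $f$ as in Lemma \ref{lem:levy}, Dynkin's formula gives
$t^{-1}Ef(J_t)\to\int f\,d\Pi$ as $t\to0$. So \eqref{eq:gen} holds, and
\[
\D_{m,n}=s_n\{\xi_m+o_p(1)\}+O_p(1),\qquad s_n=\sqrt n\,\delta_n^{2-\beta}.
\]
Insert this into \eqref{eq:quad} and use $1+s_n=o(a_n+s_n^2)$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}
We use the notation of Section \ref{sec:semi}.

\subsubsection{Proof of (i)}
By Lemma \ref{lem:semi}(i), $\max_j|\D_jY-\D_jJ|=O_p(\sqrt{h\log n})$. So this
maximum is at most $\rho_n/2$ with probability tending to one. Let
$\varphi(x)=(|x|-2\rho_n)_+$. On that event,
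\begin{equation}\label{eq:sandwich}
\sum_j\varphi(\D_jJ)\le\hat V_n\le2\sum_j|\D_jJ|1_{\{|\D_jJ|>\rho_n/2\}}
\le4\rho_n^{-1}W_n(\rho_n).
\end{equation}
If $J\in\JJ_1$, this gives $\hat V_n\le2\TV(J)$, and the claim follows from
$l_n\to\infty$. If $J\in\JJ_r$ with $r>1$, Lemma \ref{lem:semi}(ii) gives
$\hat V_n^2=o_p(\rho_n^{2-2r})$, and $\rho_n^{2-2r}\le(h\log n)^{1-r}$.

\subsubsection{Proof of (ii)}
For $J\in\JJ_1$, combine (i) with Theorem \ref{thm:main}(ii). Now let Assumption
\ref{ass:reg} hold. By (i) with $r=2$, we have $\log n\le\hat a_n=o_p(n)$. By
Lemmas \ref{lem:sel}(b) and \ref{lem:score}, it suffices to show that
\begin{equation}\label{eq:goal}
\sqrt n\{\delta_n+W_n(\delta_n)\}=o_p(\hat a_n^{1/2}).
\end{equation}
Put
\[
G(\rho)=\int_0^\rho(1+U(s))\,ds
=\rho(1+U(\rho))+\int_{|x|\le\rho}|x|^2\,\overline\Pi(dx).
\]
Steps 1 and 2 do not use \eqref{eq:reg}. In these steps we may therefore stop
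the martingale $N$ and assume that $\int_{|x|\le1}|x|^2\Pi_t(dx)\le K_0$ for a
constant $K_0$. Since the compensator has no atoms in time,
$\D N_s=\D J_s1_{\{|\D J_s|\le1\}}$.

\emph{Step 1: $\delta_n+W_n(\delta_n)=O_p(G(\delta_n))$.}
Apply \eqref{eq:split} with $\rho=\delta_n$. The difference
$(|x|1_{\{\delta_n<|x|\le1\}})*\pp_T-U(\delta_n)$ is centered, with variance at
most $K_0T$. Hence $\TV(N'')\le2U(\delta_n)+O_p(1)$. By It\^o's formula,
\[
\sum_j|\D_jN'|^2=(|x|^21_{\{|x|\le\delta_n\}})*\pp_T
+2\sum_j\int_{t_{j-1}}^{t_j}(N'_{s-}-N'_{t_{j-1}})\cdot dN'_s.
\]
The first term differs from $\int_{|x|\le\delta_n}|x|^2\,\overline\Pi(dx)$ by a
centered variable of variance at most $K_0T\delta_n^2$. The second is centered,
with variance at most $4K_0^2Th=O(\delta_n^2)$. Thus
$W_n(\delta_n)\le4G(\delta_n)+O_p(\delta_n)$. Since $\delta_n\le G(\delta_n)$, the
claim follows.

\emph{Step 2: $U(6\rho_n)\le7\hat V_n+O_p(1)$.}
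Write $\rho=\rho_n$ and
\[
\upsilon_t=\int_{6\rho<|x|\le1}|x|\,\Pi_t(dx)\le K_0/(6\rho).
\]
Fix $j$, and put
\[
\tau=t_j\wedge\inf\{t>t_{j-1}:|N_t-N_{t_{j-1}}|>3\rho\},\qquad
\eta=\varphi(N_\tau-N_{t_{j-1}}).
\]
A jump $x$ of $N$ in $(t_{j-1},\tau]$ with $|x|>6\rho$ can only occur at $\tau$,
and then $\eta\ge|x|-5\rho\ge|x|/6$. By compensation,
$E^{j-1}\int_{t_{j-1}}^\tau\upsilon_t\,dt\le6E^{j-1}\eta$. On $\{\tau<t_j\}$, for
large $n$,
\[
\int_\tau^{t_j}\upsilon_t\,dt\le K_0h/(6\rho)\le\rho\le\eta.
\]
Since $\varphi$ is convex, optional stopping gives
$E^{j-1}\eta\le E^{j-1}\varphi(\D_jN)$. Altogether,
\[
\sum_jE^{j-1}\int_{t_{j-1}}^{t_j}\upsilon_t\,dt\le7\sum_jE^{j-1}\varphi(\D_jN).
\]
Removing the conditional expectations changes the two sums by martingales whose
variances are at most $n(K_0h/(6\rho))^2\to0$ and $K_0T$, respectively. Hence
$U(6\rho)\le7\sum_j\varphi(\D_jN)+O_p(1)$. Finally,
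$\sum_j\varphi(\D_jN)\le\sum_j\varphi(\D_jJ)+\TV(A)$, because $\varphi$ is
$1$-Lipschitz. Now apply \eqref{eq:sandwich}.

\emph{Step 3: comparison of the two levels.}
By \eqref{eq:reg}, there is a finite random $K\ge1$ such that
$G(\rho)\le K\rho(1+U(\rho))$ on $(0,1]$. So $(\log G)'(\rho)\ge1/(K\rho)$ for
almost every $\rho$, and $\rho^{-1/K}G(\rho)$ is nondecreasing. For large $n$, we
have $\delta_n/(6\rho_n)\le(\log n)^{-(1-b)/2}$, and therefore
\[
\sqrt n\,G(\delta_n)\le(\log n)^{-(1-b)/(2K)}\cdot6Kl_n\sqrt{T\log n}\,\{1+U(6\rho_n)\}.
\]
By \eqref{eq:ahat}, $(1+\hat V_n)\sqrt{\log n}\le2l_n\hat a_n^{1/2}$. Step 2 then
yields
\[
\sqrt n\,G(\delta_n)=O_p\big(l_n^2(\log n)^{-(1-b)/(2K)}\,\hat a_n^{1/2}\big)
=o_p(\hat a_n^{1/2}).
\]
Together with Step 1, this proves \eqref{eq:goal}. \qed

\appendix
\section{Auxiliary results}\label{sec:app}

Constants $C$ do not depend on $n$ or on $\lam\in(0,\overline\lam]$.

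\subsection{The tapered contrast}
The gradient $\psi_\lam=\p_\Sig\ell_\lam$ is
\begin{equation}\label{eq:psi}
\psi_\lam(y,\Sig)=\frac{c_\lam(\Sig)}2
\Big[\big\{(\Sig^{-1}y)\ot-\alpha\Sig^{-1}\big\}e^{-\lam\Sig^{-1}[y\ot]/2}
+\frac{\iota\lam\,\Sig^{-1}}{(1+\lam)^{1+d/2}}\Big].
\end{equation}
This formula extends smoothly to $\lam=0$, where it is the Gaussian score.

\begin{lem}\label{lem:g}
Let $\Sig,\Sig'$ range over a compact convex subset of $\Sp$. Let $g$ be an
entry of $\p_\Sig^k\ell_\lam(\cdot,\Sig)$ with $k\in\{1,2,3\}$, or let
$g=\ell_\lam(\cdot,\Sig')-\ell_\lam(\cdot,\Sig)$. For $y,u\in\R^d$ and
$\tilde u=|u|\wedge\lam^{-1/2}$,
\begin{gather}
|g(y)|\le C(1+|y|^2),\qquad|\p g(y)|\le C(|y|\wedge\lam^{-1/2}),\label{eq:g1}\\
|g(y+u)-g(y)|\le C\lam^{-1}(1\wedge\sqrt\lam|u|),\label{eq:g2}\\
|g(y+u)-g(y)|\le C(|y|\tilde u+\tilde u^2),\label{eq:g3}\\
|g(y+u)-g(y)-\p g(y)u|\le C(|u|^2\wedge\lam^{-1/2}|u|).\label{eq:g4}
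\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:psi} and induction on $k$, each entry of $\p^k_\Sig\ell_\lam$ has the
form
\[
b_0+\{b_1+\lam^{-1}\mathsf P(\sqrt\lam y)\}e^{-\lam\Sig^{-1}[y\ot]/2}.
\]
Here $\mathsf P$ is an even polynomial of degree at most $2k$ with
$\mathsf P(0)=0$. Its coefficients, $b_0$ and $b_1$ are smooth in
$(\lam,\Sig)\in[0,\overline\lam]\times\Sp$. Hence
$g(y)=g(0)+\lam^{-1}\tilde g(\sqrt\lam y)$, where $\tilde g$ is even,
$\tilde g(0)=0$, and $g(0)$, $\tilde g$, $\p\tilde g$, $\p^2\tilde g$ are uniformly
bounded. This gives \eqref{eq:g1}, \eqref{eq:g2} and \eqref{eq:g4}. For
\eqref{eq:g3}, use \eqref{eq:g1} if $|u|\le\lam^{-1/2}$, and \eqref{eq:g2}
otherwise. The last choice of $g$ follows by integration along the segment from
$\Sig$ to $\Sig'$.
\end{proof}

Let $Z\sim N_d(0,\Sig)$. Multiplying the $N_d(u,I_d)$ density by
$e^{-\lam|y|^2/2}$ gives $(1+\lam)^{-d/2}e^{-\lam|u|^2/(2+2\lam)}$ times the
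$N_d(u/(1+\lam),I_d/(1+\lam))$ density. After standardizing by $\Sig^{-1/2}$, this
and \eqref{eq:psi} yield
\begin{equation}\label{eq:mean}
\lam E\psi_\lam(Z+v/\sqrt\lam,\Sig)=\Psi_\lam(v,\Sig),\qquad E\psi_\lam(Z,\Sig)=0.
\end{equation}
Differentiate the second identity in $\Sig$ and use the same formula. For
symmetric $H$, we get
\begin{align}
-E\p_\Sig^2\ell_\lam(Z,\Sig)[H,H]&=E\big(\psi_\lam(Z,\Sig)[H]\,\psi_0(Z,\Sig)[H]\big)\notag\\
&=\kappa_\lam(\Sig)\Big\{\tr\big((\Sig^{-1}H)^2\big)+\frac{\iota\lam^2}2\big(\Sig^{-1}[H]\big)^2\Big\}.
\label{eq:hess}
\end{align}

Put $\mathcal D_\lam(\Sig',\Sig)=E[\ell_\lam(Z,\Sig)-\ell_\lam(Z,\Sig')]$. Let $f$
and $f'$ be the centered normal densities with covariances $\Sig$ and $\Sig'$.
Up to a positive factor, $\mathcal D_\lam$ equals
\[
\int\big\{f^{1+\lam}-(1+\lam)f'^\lam f+\lam f'^{1+\lam}\big\}
\qquad\text{or}\qquad
\|f\|_{1+\lam}-\|f'\|_{1+\lam}^{-\lam}\int f'^\lam f,
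\]
according as $\iota=1$ or $\iota=0$. By the inequalities of Young and H\"older,
it is positive unless $\Sig'=\Sig$. By \eqref{eq:psi} and \eqref{eq:g1},
$\mathcal D_\lam$ and its first two derivatives in $\Sig'$ extend continuously to
$\lam=0$. The limit $\mathcal D_0$ is the Kullback--Leibler divergence, so it
has the same positivity property.

\subsection{Semimartingale estimates}\label{sec:semi}
By L\'evy's characterization,
$\tilde w=\int_0^\cdot S_{s-}^{-1/2}\sigma(X_{s-})dw_s$ is a $d$-dimensional
Wiener process. The stochastic integral in \eqref{eq:model} equals
$\int_0^tS_{s-}^{1/2}d\tilde w_s$. Define $e_j$ by
\begin{equation}\label{eq:zue}
\ny_j=z_j+u_j+e_j,\qquad z_j=h^{-1/2}S_{t_{j-1}}^{1/2}\D_j\tilde w,\qquad
u_j=h^{-1/2}\D_jJ.
\end{equation}

The paths of $X$ are bounded. In the proofs of Lemmas \ref{lem:semi},
\ref{lem:ulln}, \ref{lem:score} and \ref{lem:levy}, which do not use
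identifiability, we may therefore compose $S$ and the $S_m$ with the projection
of $x$ onto a large ball. This changes nothing on an event of probability close
to one. All covariance matrices then lie in a compact convex subset of $\Sp$,
the map $S^{1/2}$ is Lipschitz, and the $S_m$ and their assumed derivatives are
bounded and uniformly continuous.

Let $\pp$ be the jump measure of $J$, let $\nu$ be its compensator, and let $*$
denote integration with respect to these measures. By the canonical
representation \cite[Theorem II.2.34]{JS03}, $J=A+N$, where $A$ has finite
variation and $N=(x1_{\{|x|\le1\}})*(\pp-\nu)$ is a purely discontinuous, locally
square-integrable martingale. For $0<\rho\le1$, split $N=N'+N''$ according to
$|x|\le\rho$ and $\rho<|x|\le1$. Put
\[
\omega_\rho(x)=|x|^2\wedge\rho|x|,\qquad W_n(\rho)=\sum_j\omega_\rho(\D_jJ).
\]
Since $\omega_\rho(x+x')\le4|x|^2+2\rho|x'|$, we have
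\begin{equation}\label{eq:split}
W_n(\rho)\le4\sum_j|\D_jN'|^2+2\rho\,\TV(N'')+2\rho\,\TV(A).
\end{equation}

\begin{lem}\label{lem:semi}
\leavevmode
\begin{itemize}
\item[(i)] $\sum_j|e_j|^2=O_p(1)$, $\sum_j(|z_j|^2+|u_j|^2)=O_p(n)$ and
$\max_j|z_j|^2=O_p(\log n)$.
\item[(ii)] If $J\in\JJ_r$ with $1<r\le2$, then
$W_n(\epsilon_n)=o_p(\epsilon_n^{2-r})$ for every non-random positive sequence
$\epsilon_n\to0$. In particular, $W_n(\delta_n)\cip0$ for every $J$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Every semimartingale $\xi$ is the sum of a process of finite variation and a
locally square-integrable martingale. Stopping and Doob's inequality therefore
give
\[
Q_n(\xi):=\sum_j\sup_{t_{j-1}\le s\le t_j}|\xi_s-\xi_{t_{j-1}}|^2=O_p(1).
\]
With $\xi=J$, this bounds $\sum_j|u_j|^2$. The bounds on $z_j$ are the usual
Gaussian ones. Next,
\[
e_j=h^{-1/2}\int_{t_{j-1}}^{t_j}\mu_s\,ds
+h^{-1/2}\int_{t_{j-1}}^{t_j}(S_{s-}^{1/2}-S_{t_{j-1}}^{1/2})\,d\tilde w_s.
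\]
The squares of the first terms sum to at most $\int_0^T|\mu_s|^2ds$. The second
terms are the increments of a continuous local martingale whose total quadratic
variation is at most $CQ_n(X)=O_p(1)$. If we stop it when the quadratic
variation reaches $K$, its squared increments have total mean at most $K$. This
proves (i).

(ii) The increasing process $(|x|^r1_{\{|x|\le1\}})*\pp$ is finite and has bounded
jumps. By stopping $N$, we may assume that
$E[(|x|^r1_{\{|x|\le1\}})*\nu_T]<\infty$. The first two terms in \eqref{eq:split}
have total mean at most $4E[(\omega_\rho(x)1_{\{|x|\le1\}})*\nu_T]$. Now
$\rho^{r-2}\omega_\rho(x)$ is at most $|x|^r$, and it tends to $0$ as $\rho\to0$
because $r>1$. By dominated convergence, the mean is $o(\rho^{2-r})$. The last
term in \eqref{eq:split} is $o(\rho^{2-r})$ almost surely.
\end{proof}

\subsection{Quadratic approximation}
Let
\[
\YY_m(\theta;\lam)=-\frac1T\int_0^T\mathcal D_\lam(S_m(X_t,\theta),S_t)\,dt.
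\]
This function is continuous on $\overline\Theta_m\times[0,\overline\lam]$. It
vanishes for $\theta\in\mathcal Z_m$ and is negative otherwise. For $m\in\MM$, the
Hessian $\p_\theta^2\YY_m$ is also jointly continuous, and
$\p_\theta^2\YY_m(\theta_{m,0};\lam)=-\Gamma_m(\lam)$ by \eqref{eq:Gamma},
\eqref{eq:mean} and \eqref{eq:hess}.

\begin{lem}\label{lem:ulln}
For every $J$ and every $m$,
\[
\sup_\theta\big|n^{-1}\{\HH_{m,n}(\theta)-\HH_n^0\}-\YY_m(\theta;\lam_n)\big|\cip0.
\]
For $m\in\MM$, also
$\sup_\theta|n^{-1}\p_\theta^2\HH_{m,n}(\theta)-\p_\theta^2\YY_m(\theta;\lam_n)|\cip0$.
\end{lem}

\begin{proof}
Let $f_n(y,x,\theta)$ be $\ell_{\lam_n}(y,S_m(x,\theta))-\ell_{\lam_n}(y,S(x))$, or
an entry of its Hessian in $\theta$. As a function of $y$, it obeys Lemma
\ref{lem:g} uniformly in $(n,x,\theta)$. Put
$\tilde u_j=|u_j+e_j|\wedge\lam_n^{-1/2}$. By Lemma \ref{lem:semi},
\[
\sum_j\tilde u_j^2\le2\sum_j|e_j|^2+2h^{-1}W_n(\delta_n)=o_p(n).
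\]
By \eqref{eq:g3} and the Cauchy--Schwarz inequality, we may replace $\ny_j$ by
$z_j$ in $n^{-1}\sum_jf_n(\ny_j,X_{t_{j-1}},\theta)$, with a uniform error
$o_p(1)$.

For fixed $\theta$, replacing the resulting summands by their
$E^{j-1}$-expectations costs $O_p(n^{-1/2})$, by \eqref{eq:g1}. Applying
\eqref{eq:g1} with $k\le3$ also shows that $f_n/(1+|y|^2)$ is bounded and
uniformly equicontinuous in $(x,\theta)$. Since $X$ is c\`adl\`ag, the Riemann sum
of the conditional expectations differs from the corresponding integral by
$o(1)$. The same equicontinuity and a finite net of $\overline\Theta_m$ give
uniformity in $\theta$.
\end{proof}

\begin{lem}\label{lem:quad}
For every $J$, there are a.s.\ positive random variables $\chi_m$ with the
following properties. If $m\notin\MM$, then
$\HH_{m,n}(\hat\theta_{m,n})-\HH_n^0\le-n(\chi_m+o_p(1))$. If $m\in\MM$, then with
probability tending to one
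\begin{equation}\label{eq:coerc}
\HH_{m,n}(\hat\theta_{m,n})-\HH_{m,n}(\theta)\ge n\chi_m|\theta-\hat\theta_{m,n}|^2
\quad\text{for all }\theta\in\overline\Theta_m.
\end{equation}
Moreover, $\hat\theta_{m,n}\cip\theta_{m,0}$,
$\sqrt n(\hat\theta_{m,n}-\theta_{m,0})=O_p(|\D_{m,n}|)$, and
\begin{equation}\label{eq:quad}
2\{\HH_{m,n}(\hat\theta_{m,n})-\HH_n^0\}
=\Gamma_m(\lam_n)^{-1}[\D_{m,n}\ot]+o_p(|\D_{m,n}|^2).
\end{equation}
\end{lem}

\begin{proof}
For $m\notin\MM$, take $\chi_m=-\max_{\theta,\lam}\YY_m(\theta;\lam)$ and apply
Lemma \ref{lem:ulln}.

Let $m\in\MM$. By compactness, there are a random open ball
$\mathcal U\subset\Theta_m$ around $\theta_{m,0}$ and a random $c>0$ such that, for
all $\lam$, we have $-\p_\theta^2\YY_m\ge2cI$ on $\mathcal U$ and $\YY_m\le-2c$ off
$\mathcal U$. With probability tending to one, $n^{-1}(\HH_{m,n}-\HH_n^0)$
satisfies the same bounds with $c$ in place of $2c$. Then $\hat\theta_{m,n}$ lies
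in $\mathcal U$ and is a critical point. So \eqref{eq:coerc} holds with
$\chi_m=c\min\{1/2,(\operatorname{diam}\Theta_m)^{-2}\}$. Taking
$\theta=\theta_{m,0}$ there, and using Lemma \ref{lem:ulln} and $\YY_m\le0$, we get
$\hat\theta_{m,n}\cip\theta_{m,0}$.

Put $\hat u=\sqrt n(\hat\theta_{m,n}-\theta_{m,0})$. Taylor's formula around
$\hat\theta_{m,n}$ and Lemma \ref{lem:ulln} now give
\begin{align*}
\D_{m,n}&=\{\Gamma_m(\lam_n)+o_p(1)\}\hat u,\\
2\{\HH_{m,n}(\hat\theta_{m,n})-\HH_n^0\}&=\{\Gamma_m(\lam_n)+o_p(1)\}[\hat u\ot].
\end{align*}
The remaining claims follow, since $\sup_\lam|\Gamma_m(\lam)^{-1}|<\infty$ a.s.
\end{proof}

\subsection{The quasi-score}
Fix $m\in\MM$. Put $g_j(y)=\psi_{\lam_n}(y,S_{t_{j-1}})[\dot S_{m,t_{j-1}}]$, so
that $\D_{m,n}=n^{-1/2}\sum_jg_j(\ny_j)$. The contribution of $J$ is
\begin{equation}\label{eq:B}
\BB_n=\frac1n\sum_j\{g_j(z_j+u_j)-g_j(z_j)\}.
\end{equation}

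\begin{lem}\label{lem:score}
\leavevmode
\begin{itemize}
\item[(i)] For every $J$, $\D_{m,n}=\sqrt n\,\BB_n+O_p(1)$.
\item[(ii)] For every $J$, $\BB_n=O_p(\delta_n+W_n(\delta_n))$.
\item[(iii)] If $J\in\JJ_r$ with $0<r\le2$, then $\BB_n=o_p(\delta_n^{2-r})$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:mean} and \eqref{eq:g1}, the $g_j(z_j)$ are martingale
differences with bounded variances. So their sum is $O_p(\sqrt n)$. By
\eqref{eq:g3}, Lemma \ref{lem:semi}(i) and the Cauchy--Schwarz inequality,
\[
\sum_j|g_j(\ny_j)-g_j(z_j+u_j)|\le C\sum_j\big(|z_j+u_j||e_j|+|e_j|^2\big)=O_p(\sqrt n).
\]

(ii) By \eqref{eq:g4},
\[
\Big|\BB_n-\sum_jk_j\D_jJ\Big|\le CW_n(\delta_n),\qquad
k_j:=n^{-1}h^{-1/2}\p g_j(z_j).
\]
By \eqref{eq:g1}, $|k_j|\le C\delta_n$. Hence
$|\sum_jk_j\D_jA|\le C\delta_n\TV(A)$. Stop $N$ so that it is square integrable.
The variable $k_j$ is a bounded continuous function of $X_{t_{j-1}}$ and
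$\D_j\tilde w$, so $t\mapsto E[k_j|\FF_t]$ is a bounded continuous martingale on
$[t_{j-1},t_j]$. It is orthogonal to the purely discontinuous martingale $N$.
Therefore $E^{j-1}[k_j\D_jN]=0$, and
$E|\sum_jk_j\D_jN|^2\le C\delta_n^2E|N_T|^2$.

(iii) For $r>1$, use (ii) and Lemma \ref{lem:semi}(ii). For $r\le1$,
\eqref{eq:g2} and the subadditivity of $x\mapsto1\wedge|x|$ give
\[
|\BB_n|\le C\delta_n^{2-r}\sum_{s\le T}\delta_n^r\big(1\wedge|\D J_s|/\delta_n\big).
\]
Each summand is at most $|\D J_s|^r$ and tends to $0$. So the sum tends to $0$
almost surely.
\end{proof}

\begin{lem}\label{lem:levy}
Let $J=L_{\cdot\wedge t^*}$, where $0<t^*\le T$ is non-random and $L$ is an
$(\FF_t)$-L\'evy process without Gaussian part. Let $\Pi$ be a L\'evy measure.
Suppose that, along a subsequence, $\lam_n\to\lam$, $q_n\to\infty$ and
\begin{equation}\label{eq:gen}
(q_nh)^{-1}Ef(L_h/\delta_n)\to\int f\,d\Pi
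\end{equation}
for every even $f\in C_b^2(\R^d)$ with $f(0)=0$. Then, along that subsequence,
\[
\frac{\BB_n}{q_n\delta_n^2}\cip
\frac1T\int_0^{t^*}\!\!\int\Psi_\lam(v,S_t)[\dot S_{m,t}]\,\Pi(dv)\,dt.
\]
\end{lem}

\begin{proof}
The semimartingale $(\tilde w,L)$ has deterministic characteristics. Its
increments are thus independent of the past, with law given by the
L\'evy--Khintchine formula \cite[Theorem II.4.15]{JS03}. That formula factorizes,
so $\D_j\tilde w$, $\D_jL$ and $\FF_{t_{j-1}}$ are independent.

Let $\Pi^n$ be $(q_nh)^{-1}$ times the law of $L_h/\delta_n$. Taking
$f(v)=1-e^{-|v|^2}$ in \eqref{eq:gen} shows that
$\int(1\wedge|v|^2)\,\Pi^n(dv)\le C$. Put
$\eta_j=\lam_n\{g_j(z_j+u_j)-g_j(z_j)\}$, so that
$\BB_n/(q_n\delta_n^2)=(Tq_n)^{-1}\sum_j\eta_j$. For $t_j\le t^*$, \eqref{eq:mean}
and \eqref{eq:g2} give
\[
E^{j-1}\eta_j=q_nh\int\Psi_{\lam_n}(v,S_{t_{j-1}})[\dot S_{m,t_{j-1}}]\,\Pi^n(dv),
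\qquad E|\eta_j|^2\le Cq_nh.
\]
At most one other $\eta_j$ is nonzero, and it is bounded. Hence
\[
\frac{\BB_n}{q_n\delta_n^2}=\frac hT\sum_{j:\,t_j\le t^*}
\int\Psi_{\lam_n}(v,S_{t_{j-1}})[\dot S_{m,t_{j-1}}]\,\Pi^n(dv)+O_p(q_n^{-1/2}).
\]
The entries of $\Psi_\lam(\cdot,\Sig)$ are admissible in \eqref{eq:gen}. On
compact sets, $\Psi_\lam(v,\Sig)$ is Lipschitz in $(\lam,\Sig)$ with constant
$C(1\wedge|v|^2)$. So $\int\Psi_{\lam_n}(v,\Sig)\Pi^n(dv)$ converges to
$\int\Psi_\lam(v,\Sig)\Pi(dv)$ locally uniformly in $\Sig$, and the Riemann sums
converge to the stated limit.
\end{proof}

\end{document}
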